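# From Kernels to Neural Networks along a Continuous Path: A Representer Theorem for Every Radon-Domain Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning with a Radon-domain $L_p$ penalty produces a kernel expansion for $p=2$. For $p=1$, the extreme points of the solution set are shallow neural networks. We strengthen Unser's representer theorem, which covers $1\le p\le2$, in three ways. First, we extend it to every $1<p<\infty$ under a necessary and sufficient condition on the activation. Second, we prove that the $L_p$ solution converges as $p\to1$, in every dimension and for all data, even if the limit problem has many solutions. This holds for the usual losses and for a class of activations that includes ReLU, its powers, fractional splines, and analytic sigmoids. It fails for general spline-admissible operators. Third, for tanh and softplus, we show that every solution at $p=1$ is a finite network. The kernel estimator is then joined to a finite network by a continuous path of solutions. For ReLU, the endpoint of the path can have infinite width.

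## 1 Introduction

A regularized learning method fits a function $f:\mathbb R^d\to\mathbb R$ to data $(x_m,y_m)$, $m=1,\dots,M$, by minimizing a loss plus a penalty. A representer theorem describes the minimizers with finitely many parameters. Hilbertian penalties lead to kernel expansions [23]. Total-variation penalties lead to splines with free knots [12] and, when imposed in the Radon domain, to networks with one hidden layer [2, 4, 17, 18, 20].

Unser [21, Theorem 5] placed these models in one family. His penalty is $\|\mathrm L_{\rm R}f\|_{L_p}$ with $\mathrm L_{\rm R}=\mathrm K_{\rm rad}\mathrm R\mathrm L$, where $\mathrm L$ is an isotropic spline-admissible operator and $\mathrm K_{\rm rad}\mathrm R$ is the filtered Radon transform. For $1<p\le2$, the solution is unique, and for $p=2$ it is an expansion in radial basis functions. For $p=1$, where the norm is total variation, the extreme solutions are finite networks. Parhi and Unser [19] extended the case $p=1$ to the $k$-plane transform. He and Tian [14] studied embeddings and approximation rates of Radon-domain $L_p$ spaces for powers of ReLU on bounded domains.

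These results do not say which operators allow $p>2$, or whether the non-extreme solutions at $p=1$ are finite networks. Nor do they connect the two regimes. It is argued informally in [21, Section 4.1] that the optimal Radon-domain density tends to a sum of impulses as $p\to1$. Compactness gives only subsequential limits, and the limit problem can have a continuum of solutions. Theorem 1 addresses these questions as follows.

1. **The exact range of exponents.** For every $1<p<\infty$, the problem is well posed for all data if and only if certain finite differences of the activation lie in $L_q$, $q=p/(p-1)$. No parity, ellipticity, or continuity is required. Spline admissibility does not imply this condition for any $p>2$.
2. **Convergence as $p\to1$.** For locally tame activations (Section 2.3), the whole family of solutions converges to one solution of the total-variation problem. No uniqueness or nondegeneracy assumption is made on that problem. Without tameness, the family can diverge.
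3. **Finiteness of all solutions.** For tanh and softplus, all solutions at $p=1$ use a common finite set of neurons, so the prediction of [21] holds. For ReLU, we show that it fails in every dimension.

The closest convergence results that we know are those of Landers and Rogge [15] on best $L_p$ approximations as $p\to1$, and of Descloux [8] on Pólya's algorithm. In [15], the limit is a function selected by an entropy. Here, the limit is usually a singular measure, and that entropy is infinite. O-minimality has been used to prove convergence of central paths that are themselves definable [13]. We use it to produce definable near-minimizers, and then apply the sharp uniform convexity of $L_p$.

Finiteness of all minimizers is known for ReLU networks whose weights and biases are normalized jointly [6, 7]. Those proofs depend on piecewise linearity. Ours combines a maximum principle with a transcendence theorem of Ax [1].

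Sections 2 and 3 set up the framework. Section 4 contains the main theorem, its proof, and examples. The three results on which the proof rests are established in Section 5, with one auxiliary estimate deferred to Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Notations

The Radon domain is $Z=\mathbb R\times\mathbb S^{d-1}$, with points $z=(t,\xi)$ and the product of Lebesgue and surface measure. We write $Z_R=[-R,R]\times\mathbb S^{d-1}$.

Throughout, $1\le p<\infty$ and $1/p+1/q=1$. We set $\mathcal X_q=L_q$ for $q<\infty$ and $\mathcal X_\infty=C_0$. The dual $\mathcal X_q'$ is $L_p$ or, for $p=1$, the space of finite signed measures. Its norm is denoted by $\|\cdot\|_p$ in both cases. For $q<\infty$, the duality map is
$$\mathrm J_q\{g\}=\|g\|_q^{2-q}|g|^{q-1}\operatorname{sign}g,\qquad \mathrm J_q\{0\}=0 .$$

The Fourier transform is $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. Continuous functions on $\mathbb R^d$ carry the topology of locally uniform convergence. We fix an integer $n\ge-1$ and let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $n$, with $\mathcal P=\{0\}$ for $n=-1$.

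We use a standard fact of convex analysis.

**(C)** If finite convex functions on $\mathbb R^k$ converge pointwise to a finite coercive function, then the convergence is locally uniform, their minimizers are eventually bounded, and every cluster point of these minimizers minimizes the limit.

### 2.2 Admissible Activations

An *activation* is a measurable function $\rho:\mathbb R\to\mathbb R$ such that $(1+|t|)^{-k}\rho(t)$ is integrable for some $k$. Let $\mathrm D_s\rho=\rho-\rho(\cdot-s)$.

**Definition 1 (Admissibility).** The activation $\rho$ is *$p$-admissible* if $\mathrm D_s^{n+1}\rho\in\mathcal X_q(\mathbb R)$ for every $s>0$. For $p=1$, we also require $\rho$ to be continuous.

### 2.3 Tame and Definable Functions

We call a set or function *tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field expanded by the restricted analytic functions and all real powers. We call it *definable* if it is definable in the larger structure $\mathbb R_{\rm an,exp}$, which also contains $\exp$ and $\log$. Both structures are o-minimal, and the first is polynomially bounded [10, 16].

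A function is *locally tame* (or *locally definable*) if its restriction to each closed ball is tame (or definable). Real-analytic functions, $t_+^\alpha$, $|t|^\alpha$, and $e^{-|t|}$ are locally tame.

Definability is preserved by composition and by suprema and infima over definable sets. Besides cell decomposition, we need three standard facts [9].

- **(O1)** A definable family of nonempty sets has a definable selection.
- **(O2)** A bounded definable function of one variable has one-sided limits.
- **(O3)** The finite members of a definable family of sets have bounded cardinality.

## 3 Radon-Domain Native Spaces

Fix an even $\kappa\in\mathcal S(\mathbb R)$ with $\hat\kappa=1$ on $[-\frac12,\frac12]$ and $\hat\kappa=0$ outside $[-1,1]$. Put $\rho_{\rm lo}=\kappa*\rho$ and $\rho_{\rm hi}=\rho-\rho_{\rm lo}$. Following [21, Theorem 7], define
$$\nu_x(t,\xi)=\rho(t-\xi^\top x)-\sum_{k=0}^n\frac{(-\xi^\top x)^k}{k!}\rho_{\rm lo}^{(k)}(t),\qquad \mathrm Tw(x)=\langle w,\nu_x\rangle. \tag{1}$$

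If $\rho$ is $p$-admissible, then $x\mapsto\nu_x$ is continuous into $\mathcal X_q(Z)$, by Theorem 2 below. It therefore maps compact sets to compact sets. Consequently, $\mathrm T$ maps bounded weak* convergent sequences to locally uniformly convergent ones. The native space and its seminorm are
$$\mathcal N_p=\mathrm T\big(\mathcal X_q'(Z)\big)+\mathcal P,\qquad |f|_p=\min\{\|w\|_p:\ f-\mathrm Tw\in\mathcal P\}. \tag{2}$$
The minimum exists by weak* compactness. When $\rho$ comes from an operator, (2) is the penalty of [21].

**Proposition 1 (Operator form of the penalty).** Let $\mathrm L$ be an isotropic operator with radial frequency profile $\hat L_{\rm rad}$, and let $\rho=\mathcal F^{-1}\{1/\hat L_{\rm rad}\}$ be its even activation.

1. If $\mathrm L$ is spline-admissible in the sense of [21], with null space $\mathcal P$, then $\rho$ is $p$-admissible for $1\le p\le2$. For these $p$, the space $\mathcal N_p$ is the native space of [21] and $|f|_p=\|\mathrm L_{\rm R}f\|_p$.
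2. Suppose that $\hat L_{\rm rad}$ is smooth and nonzero away from $0$, and that $\rho$ is $p$-admissible. Then each $f\in\mathcal N_p$ is represented by exactly one even $w$, and $|f|_p=\|w\|_p$. Moreover, $w=\mathrm L_{\rm R}f$ in the sense that $\langle w,\mathrm R\varphi\rangle=\langle f,\mathrm L\varphi\rangle$ whenever $\hat\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$.

*Proof.* Since $\nu_x(-z)=\nu_x(z)$, the minimum in (2) can be restricted to even $w$.

In the first case, the Fourier transform $(1-e^{-is\omega})^{n+1}/\hat L_{\rm rad}(\omega)$ of $\mathrm D_s^{n+1}\rho$ is bounded and integrable. Hence $\mathrm D_s^{n+1}\rho\in L_2\cap C_0$. On even $w$, the operator $\mathrm T$ is the right inverse $\mathrm L_{\rm R}^\dagger$ of [21, Theorems 6 and 7], which gives the other assertions.

In the second case, $\mathrm L\varphi$ is a Schwartz function whose moments all vanish. The growth bound of Theorem 2 justifies Fubini's theorem, and the Fourier-slice theorem gives
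$$\langle \mathrm Tw+P,\mathrm L\varphi\rangle=\langle w,\rho*_t\mathrm R\mathrm L\varphi\rangle=\langle w,\mathrm R\varphi\rangle\qquad(P\in\mathcal P).$$
The functions $\mathrm R\varphi$ are all the even functions whose Fourier transform in $t$ lies in $C_c^\infty((\mathbb R\setminus\{0\})\times\mathbb S^{d-1})$. Since $q>1$, they are dense in the even part of $\mathcal X_q(Z)$. Thus $f$ determines the even part of $w$. ∎

Given sites $x_1,\dots,x_M$, let
$$A=\Big\{a\in\mathbb R^M:\ \sum_m a_mP(x_m)=0\text{ for all }P\in\mathcal P\Big\}.$$
For $a\in A$, the correction terms in (1) cancel, and we write
$$g_a(t,\xi)=\sum_m a_m\nu_{x_m}(t,\xi)=\sum_m a_m\,\rho(t-\xi^\top x_m). \tag{3}$$

## 4 Variational Formulation for Every Exponent

### 4.1 Representer Theorem

**Theorem 1.** Let $E:\mathbb R\times\mathbb R\to[0,\infty)$ be strictly convex in its second argument, and let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing. Suppose that the regression problem $\min_{P\in\mathcal P}\sum_mE(y_m,P(x_m))$ has exactly one solution. For $p$-admissible $\rho$, set
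$$S_p=\operatorname*{arg\,min}_{f\in\mathcal N_p}\Big(\sum_{m=1}^ME(y_m,f(x_m))+\psi(|f|_p)\Big). \tag{4}$$

1. **Exponents $1<p<\infty$.** If $\rho$ is $p$-admissible, then (4) has a unique solution
$$f_p=P+\mathrm T\,\mathrm J_q\{g_a\},\qquad P\in\mathcal P,\ a\in A. \tag{5}$$
If $\rho$ is not $p$-admissible, there are data with a unique least-squares polynomial for which $\sum_m|y_m-\mathrm Tw(x_m)-P(x_m)|^2+\|w\|_p$ has no minimizer. This holds for every linear extension of $\mathrm T$ from the bounded compactly supported functions to a subspace of $L_p(Z)$.

2. **The exponent $p=1$.** If $\rho$ is $1$-admissible, then $S_1$ is nonempty, compact, and equal to the closed convex hull of its extreme points. These have the form
$$f(x)=P(x)+\sum_{k=1}^{K}c_k\,\rho(t_k-\xi_k^\top x),\qquad |f|_1=\sum_{k=1}^K|c_k|, \tag{6}$$
with $P\in\mathcal P$, $(t_k,\xi_k)\in Z$, and $K\le M-\dim\mathcal P$.

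3. **The limit $p\to1$.** Let $\rho$ be $1$-admissible and $p_*$-admissible for some $p_*>1$. Then $p\mapsto f_p$ is defined and continuous on $(1,p_*]$. Every sequence $p\to1$ has a subsequence along which $f_p$ converges to a member of $S_1$. If, in addition, $\rho$ is locally tame and $\psi$ and the $E(y_m,\cdot)$ are locally definable, then the full limit
$$f_1=\lim_{p\to1}f_p\in S_1$$
exists.

4. **Finiteness of all solutions.** Let $\rho(t)=c\tanh(\beta t)$ with $n\ge0$, or $\rho(t)=c\log\cosh(\beta t)$ with $n\ge1$, up to an added polynomial of degree at most $n$. This includes the logistic sigmoid and softplus. Then $S_1$ is a polytope, and all its members have the form (6) with one common set of neurons $(t_k,\xi_k)$. The size of this set is bounded in terms of $M$ and $d$ only. In particular, the limit $f_1$ of Item 3 is a finite network.

The lower bound on $E$ and the hypothesis on polynomial regression are left implicit in [21]. Without them, existence or uniqueness can fail. For the squared loss, they only say that no nonzero $P\in\mathcal P$ vanishes at all sites. For $p=2$, formula (5) is the kernel expansion of [21, Section 4.2].

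Once sampling is known to be weak* continuous, formula (5) and Item 2 follow from known arguments [12, 22]. We include these arguments because Items 3 and 4 build on them.

*Proof.* **Reduction to finite dimensions.** For $v\in\mathbb R^M$, consider the function
$$P\mapsto\sum_mE(y_m,v_m+P(x_m))$$
on $\mathcal P$. By hypothesis, no nonzero $P$ vanishes at all sites, so this function is strictly convex. It is coercive for $v=0$, where it has a unique minimizer. It is then coercive for every $v$, because the recession directions of a finite convex function do not depend on the base point.

By (C), its minimizer $\pi(v)$ is continuous in $v$. Its minimum value is a strictly convex function of the orthogonal projection of $v$ onto $A$.

Let $h_1,\dots,h_N$ be a basis of $V=\{g_a:a\in A\}$, so that $N\le M-\dim\mathcal P$. Put $\Phi w=(\langle w,h_i\rangle)_{i=1}^N$. By (3), the projection of $(\mathrm Tw(x_m))_m$ onto $A$ is an injective linear function of $\Phi w$. Hence there is a strictly convex $F:\mathbb R^N\to[0,\infty)$ such that the members of $S_p$ are exactly the functions
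$$f=\mathrm Tw+\pi\big((\mathrm Tw(x_m))_m\big),\qquad w\in\operatorname{arg\,min}\big(F(\Phi w)+\psi(\|w\|_p)\big). \tag{7}$$

By the Hahn–Banach theorem,
$$\|u\|_{(p)}:=\min\{\|w\|_p:\Phi w=u\}=\max\Big\{c^\top u:\ \Big\|\sum_ic_ih_i\Big\|_q\le1\Big\}, \tag{8}$$
and this is a norm on $\mathbb R^N$. The function $\mathcal J_p(u)=F(u)+\psi(\|u\|_{(p)})$ is strictly convex and coercive. Let $u_p$ be its minimizer. The optimal $w$ in (7) form the set
$$W_p=\{w:\ \Phi w=u_p,\ \|w\|_p\le\|u_p\|_{(p)}\}.$$
If $u_p=0$, then $W_p=\{0\}$. Otherwise, a maximizer in (8) provides $g\in V$ with
$$\|g\|_q=1,\qquad \langle w,g\rangle=\|w\|_p\quad\text{for all }w\in W_p. \tag{9}$$

**Item 1.** By (9) and the equality case of Hölder's inequality, $W_p$ consists of one function $w_p=\mathrm J_q\{g_a\}$ with $a\in A$. This proves (5).

Now suppose that $\rho$ is not $p$-admissible. By Theorem 2, there are sites for which $A_q=\{a\in A:g_a\in L_q(Z)\}$ is a proper subspace of $A$. This remains true when sites are added, so we may assume that no nonzero $P\in\mathcal P$ vanishes at all of them. Choose a nonzero $y\in A$ orthogonal to $A_q$.

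For $\varepsilon>0$, let $C_\varepsilon$ be the convex set of vectors $(\mathrm Tw(x_m)+P(x_m))_m$, where $P\in\mathcal P$ and $w$ is bounded and compactly supported with $\|w\|_p\le\varepsilon$. If $y\notin\overline{C_\varepsilon}$, some $a$ satisfies
$$a^\top y>\sup_{v\in C_\varepsilon}a^\top v\ge0 .$$
Finiteness of the supremum forces $a\in A$ and, by the converse of Hölder's inequality, $a\in A_q$. But then $a^\top y=0$, a contradiction.

The infimum of the least-squares functional is therefore zero. A minimizer would have $w=0$ and $y=(P(x_m))_m$, which is impossible for $0\ne y\in A$.

**Item 2.** The set $W_1$ is nonempty, convex, and weak* compact. Suppose that $w\in W_1$ has nonzero restrictions to $N+1$ disjoint Borel sets. Some nontrivial linear combination $w'$ of these restrictions satisfies $\Phi w'=0$. The function $\varepsilon\mapsto\|w+\varepsilon w'\|_1$ is affine near $0$ and minimal at $0$, so it is constant near $0$. Thus $w$ is not extreme. It follows that every extreme point of $W_1$ consists of at most $N$ atoms.

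On $W_1$, the map $w\mapsto f$ in (7) is continuous. It is also affine, because all solutions have the same fitted values. Its image is $S_1$, and each extreme point of $S_1$ has an extreme preimage. The Krein–Milman theorem completes the argument.

**Item 3.** Let $q_*$ be conjugate to $p_*$, and equip $\mathcal Y=C_0(Z)\cap L_{q_*}(Z)$ with the maximum of the two norms. For $h\in\mathcal Y$, the function $q\mapsto\|h\|_q$ is continuous on $[q_*,\infty]$ and bounded by $\|h\|_{\mathcal Y}$. The same interpolation inequality on $\mathbb R$ shows that $\rho$ is $p$-admissible for all $p\in[1,p_*]$. By Theorem 2, the map $x\mapsto\nu_x$ is continuous into $\mathcal Y$.

The norms (8) depend continuously on $p\in[1,p_*]$. By (C), so do $u_p$ and $\|u_p\|_{(p)}$. In particular, $(w_p)$ is bounded in $\mathcal Y'$.

Let $p_j\to\bar p\in[1,p_*]$ with $p_j\in(1,p_*]$, and let $\bar q$ be conjugate to $\bar p$. Since $\mathcal Y$ is separable, a subsequence of $(w_{p_j})$ converges weak* in $\mathcal Y'$. Any such limit $w$ satisfies
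$$\Phi w=u_{\bar p},\qquad |\langle w,h\rangle|\le\|u_{\bar p}\|_{(\bar p)}\,\|h\|_{\bar q}\quad(h\in\mathcal Y).$$
Since $\mathcal Y$ is dense in $\mathcal X_{\bar q}(Z)$, we get $w\in W_{\bar p}$. The corresponding functions (7) converge locally uniformly. This proves the continuity and the subsequential statement.

Under the additional hypotheses, (3) shows that the $h_i$ are locally tame. The function $F$ is locally definable, because the continuous map $\pi$ is bounded on bounded sets. Theorem 3 then shows that $w_p$ converges weak* in $\mathcal Y'$ as $p\to1$. Hence $f_p$ converges.

**Item 4.** The derivative $\rho^{(n+1)}$ decays exponentially, so $\rho$ is $p$-admissible for every $p$. We may assume that $u_1\neq0$. By (9), every $w\in W_1$ is carried by $\Gamma=\{z:|g(z)|=1\}$.

The added polynomial does not affect (3), and the constants $c,\beta$ are removed by rescaling $a$, $t$, and the sites. Theorem 4 therefore shows that $\Gamma$ is finite, with a bound that depends only on $M$ and $d$. Thus $W_1$ is an affine section of a finite-dimensional $\ell_1$ ball. Its affine image $S_1$ is a polytope of networks with neurons in $\Gamma$. ∎

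Since $f_p$ is unique, it inherits every orthogonal symmetry of the data. So does $f_1$, which is thus a canonical member of $S_1$.

### 4.2 Role of the Hypotheses

In the first two examples, $E(y,v)=(y-v)^2$ and $\psi(s)=s^2$. Since $\psi'(0)=0$, the equality $u_1=0$ would force $g_r=0$, where $r\in A$ is the residual of the polynomial regression. In both examples, $g_r$ is a nonzero multiple of the function $g$ given below, so the limit measures are nonzero.

**Example 1 (For ReLU, the limit can have infinite width).** Let $\rho(t)=|t|/2$ and $n=1$, which is the ReLU model. In any dimension, take the sites $\pm e_1,\pm2e_1,e_2,\dots,e_d$. Assign the label $1$ to $\pm2e_1$ and the label $0$ to the other sites.

Every $a\in A$ vanishes at $e_2,\dots,e_d$. By uniqueness, $a$ in (5) can be taken invariant under the reflection $e_1\mapsto-e_1$. Hence $w_p$ is a multiple of $g^{q-1}$, where
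$$g(t,\xi)=\max(|t|,2\sigma)-\max(|t|,\sigma)=\sigma\,\Theta(t/\sigma),$$
with $\sigma=|e_1^\top\xi|$ and $\Theta(s)=\min(1,(2-|s|)_+)$.

In the variables $(s,\xi)=(t/\sigma,\xi)$, the measure $g^{q-1}dz$ is the product of $\Theta(s)^{q-1}ds$ and $\sigma^qd\xi$. After normalization, it converges to the uniform measure on $[-1,1]\times\{\pm e_1\}$. Therefore
$$f_1(x)=P(x)+c\int_{-1}^1|t-e_1^\top x|\,dt,\qquad c\ne0 .$$
This function is not piecewise affine, so it is not a finite ReLU network. Non-sparse minimizers were already known to exist [20]. The example shows that the limit $p\to1$ can select one.

**Example 2 (Without tameness, the limit can fail to exist).** The construction is in the spirit of the divergence example for Pólya's algorithm in [8]. Let $d=1$ and $n=-1$, with sites $\pm1$ and both labels equal to $1$.

Put $\rho_0(t)=3-|t|$ for $|t|\le2$ and $\rho_0(t)=e^{2-|t|}$ otherwise. Then
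$$\hat\rho_0(\omega)=\frac2{\omega^2}\int_2^\infty(1-\cos\omega t)e^{2-t}dt\asymp\frac1{1+\omega^2}.$$
Choose $b\ge0$ of class $C^{1,1}$, compactly supported in $(0,1)$, whose maximum $1$ is attained only at $\frac13$ and $\frac23$. For small $s\neq0$, prescribe
$$b(\tfrac13+s)=1-s^2,\qquad b(\tfrac23+s)=1-s^2\mu(s),\qquad \mu(s)=2+\sin\log\log(1/|s|).$$

Let $\rho(t)=\rho_0(t)+\eta\,b(1-|t|)$ with $\eta>0$ small. Then $\rho\in L_1\cap C_0$ and $\hat\rho\asymp(1+\omega^2)^{-1}$. Thus $\rho$ comes from a spline-admissible operator and is $p$-admissible for every $p$.

By symmetry, $w_p$ is a multiple of $g^{q-1}$, where $g(t,\xi)=\rho(t-1)+\rho(t+1)$. We have $g=4+\eta\,b(|t|)$ for $|t|\le1$, and $0<g\le4$ elsewhere. Every limit measure is therefore carried by $|t|\in\{\frac13,\frac23\}$.

Substitute $s=u/\sqrt q$ near each peak. For every $u\neq0$, we have $\mu(u/\sqrt q)-\mu(1/\sqrt q)\to0$. By dominated convergence, the ratio of the masses of $w_p$ near $\frac13$ and near $\frac23$ is $\sqrt{\mu(1/\sqrt q)}+o(1)$. This ratio oscillates between $1$ and $\sqrt3$. Since $\hat\rho>0$, distinct even measures give distinct functions, so $f_p$ diverges.

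**Example 3 (Spline admissibility does not suffice for $p>2$).** Given $p>2$, choose an even integer $k$ with $(k-2)(\frac12-\frac1p)>2$, and let
$$\hat L_{\rm rad}(\omega)=\frac{\omega^2}{2+\cos\omega^k}.$$
This profile has order $2$ at zero and at infinity, and the operator preserves $\mathcal S(\mathbb R^d)$. It is therefore spline-admissible.

Put $\hat\phi_R(\omega)=\chi(\omega-R)e^{i\omega^k}$, where $\chi\in C_c^\infty(\mathbb R)$ is real with $\int\chi=1$. As $R\to\infty$, the norm $\|\phi_R\|_2$ is constant, while van der Corput's lemma gives $\|\phi_R\|_\infty=O(R^{-(k-2)/2})$. Hence $\|\phi_R\|_p=o(R^{-2})$.

On the other hand, Parseval's identity gives $\int\rho_{\rm hi}\overline{\phi_R}\sim(4\pi R^2)^{-1}$. Thus $\rho_{\rm hi}\notin L_q$, and (11) below shows that $\rho$ is not $p$-admissible.

**Example 4 (Analyticity does not imply finiteness).** Take $\rho(t)=e^{-t^2}$, $n=-1$, $d\ge2$, and a single site at the origin. If $u_1\ne0$, a multiple of the uniform measure on $\{0\}\times\mathbb S^{d-1}$ is optimal. By Proposition 1, the resulting solution is not a finite network.

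### 4.3 Specific Configurations

Suppose that $\rho$ is smooth outside a compact set. For $p>1$, it is $p$-admissible if it is locally in $L_q$ and $\rho^{(n+1)}$ is in $L_q$ near infinity. For $p=1$, it suffices that $\rho$ be continuous and that $\rho^{(n+1)}$ tend to zero. This gives the following table.

| Activation | $n$ | Admissible $p$ | Item 3 gives a limit |
|---|---|---|---|
| $e^{-\lvert t\rvert}$, $e^{-t^2}$ | $-1$ | $[1,\infty)$ | yes |
| $\tanh t$, $\arctan t$ | $0$ | $[1,\infty)$ | yes |
| softplus | $1$ | $[1,\infty)$ | yes |
| $t_+^k$, integer $k\ge1$ | $k$ | $[1,\infty)$ | yes |
| $\lvert t\rvert^\alpha$, $\operatorname{sign}(t)\lvert t\rvert^\alpha$, noninteger $\alpha>0$ | $\lceil\alpha\rceil$ | $[1,\infty)$ | yes |
| $t^k\log\lvert t\rvert$, integer $k\ge1$ | $k$ | $[1,\infty)$ | along subsequences |
| $\operatorname{sign}t$ | $0$ | $(1,\infty)$ | not applicable |

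The criterion also identifies the smallest possible polynomial degree. For the fractional Laplacian of noninteger order $\gamma>0$, we have $\rho\propto|t|^{\gamma-1}$ and $|\mathrm D_s^{n+1}\rho(t)|\asymp|t|^{\gamma-n-2}$ at infinity. Hence $\rho$ is $p$-admissible exactly when
$$\frac1p<\gamma<n+1+\frac1p .$$
By comparison, [21] requires $1<\gamma\le n+1$ and $p\le2$.

We do not decide whether the full limit exists for the logarithmic activations, or whether Item 4 holds for $\arctan$.

## 5 Supporting Mathematical Results

### 5.1 Kernel of the Synthesis Operator

**Theorem 2 (Characterization of admissibility).** If $\rho$ is $p$-admissible, then $x\mapsto\nu_x$ is continuous from $\mathbb R^d$ into $\mathcal X_q(Z)$, and $\|\nu_x\|_q\le C(1+\|x\|)^{n+1}$. Conversely, let $p>1$, and suppose that $g_a\in L_q(Z)$ for every finite family of sites and every $a\in A$. Then $\rho$ is $p$-admissible.

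*Proof.* For $n=-1$, we have $\nu_x(t,\xi)=\rho(t-\xi^\top x)$, and both claims are immediate. Let $n\ge0$. We first show that either hypothesis provides an open interval $I\subset(0,\infty)$ such that
$$\mathrm D_s^{n+1}\rho\in\mathcal X_q(\mathbb R)\ \text{ for a.e. }s\in I,\qquad\int_I\|\mathrm D_s^{n+1}\rho\|_q\,ds<\infty. \tag{10}$$

Under the first hypothesis, $s\mapsto\|\mathrm D_s^{n+1}\rho\|_q$ is finite and lower semicontinuous. By Baire's theorem, it is bounded on some interval.

Under the second, take the sites $kse_1$, $0\le k\le n+1$, with coefficients $(-1)^k\binom{n+1}k$. Then $g_a(\cdot,\xi)=\mathrm D_{s e_1^\top\xi}^{n+1}\rho$. For $d=1$, this gives the first hypothesis. For $d\ge2$, take $s=1$. The image of surface measure under $\xi\mapsto e_1^\top\xi$ has a density bounded below on $I=(\frac14,\frac12)$, which gives (10).

Now consider the ideal
$$\mathcal I=\{\theta\in\mathbb C+\mathcal S(\mathbb R):\ \mathcal F^{-1}\{\theta\hat\rho\}\in\mathcal X_q(\mathbb R)\}$$
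of the algebra $\mathbb C+\mathcal S(\mathbb R)$, where complex values are allowed. It contains $(1-e^{-is\omega})^{n+1}\phi(\omega)$ for a.e. $s\in I$ and every $\phi\in C_c^\infty(\mathbb R)$. At any given real point, the entire function $(1-e^{-is\omega})/\omega$ is nonzero for some such $s$. A partition of unity therefore shows that $\omega^{n+1}\phi\in\mathcal I$ for every $\phi\in C_c^\infty(\mathbb R)$.

Let $\chi\in C_c^\infty(I)$ be a probability density. By (10), the function
$$\mu(\omega)=\int\chi(s)(1-e^{-is\omega})^{n+1}ds\in1+\mathcal S(\mathbb R)$$
belongs to $\mathcal I$. Choose $\phi\in C_c^\infty(\mathbb R)$ equal to $1$ near $[-1,1]\cup\{|\mu|\le\frac12\}$. Then
$$1-\hat\kappa=(\phi-\hat\kappa)+\frac{1-\phi}{\mu}\,\mu\in\mathcal I .$$
Since also $\omega^{n+1}\hat\kappa\in\mathcal I$, we obtain
$$\rho_{\rm hi}\in\mathcal X_q(\mathbb R),\qquad\rho_{\rm lo}^{(n+1)}\in\mathcal X_q(\mathbb R). \tag{11}$$

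Taylor's formula gives
$$\rho(t-s)-\sum_{k=0}^n\frac{(-s)^k}{k!}\rho_{\rm lo}^{(k)}(t)=\rho_{\rm hi}(t-s)+\frac{(-s)^{n+1}}{n!}\int_0^1(1-\tau)^n\rho_{\rm lo}^{(n+1)}(t-\tau s)\,d\tau .$$
By (11), the right side is a continuous function of $s$ with values in $\mathcal X_q(\mathbb R)$, and its norm is $O(1+|s|^{n+1})$. Setting $s=\xi^\top x$ proves the first claim. Differences of order $n+1$ in $s$ remove the polynomial on the left, which proves the converse. ∎

### 5.2 Convergence of the Optimal Densities

We keep the notation of the proof of Theorem 1. We use only the facts obtained there without tameness: as $p\to1$, we have $u_p\to u_1$ and $\|w_p\|_p\to\|u_1\|_{(1)}$, and $(w_p)$ is bounded in $\mathcal Y'$.

**Theorem 3 (Existence of the limit).** Suppose that $h_1,\dots,h_N\in\mathcal Y$ are locally tame and that $F$ and $\psi$ are locally definable. Then $w_p$ converges weak* in $\mathcal Y'$ as $p\to1$.

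The modulus of convexity of $L_p$ degenerates like $p-1$. The proof approximates the objective by a definable one, with an error that is an arbitrarily small multiple of $p-1$.

*Proof.* Put $\lambda=\|u_1\|_{(1)}$. If $\lambda=0$, then $w_p\to0$, so assume that $\lambda>0$.

By the Stone–Weierstrass theorem, continuous compactly supported semialgebraic functions are dense in $\mathcal Y$. It suffices to prove that $\langle w_p,h_0\rangle$ converges for each such function $h_0$. If $h_0\in V$, this follows from $u_p\to u_1$.

Otherwise, let $\mathsf N_p$ be the norm on $\mathbb R^{N+1}$ obtained by applying (8) to $h_0,\dots,h_N$. These norms depend continuously on $p\in[1,p_*]$ and are uniformly equivalent to the Euclidean norm. For $v=(v^0,v')\in\mathbb R\times\mathbb R^N$, put
$$\bar{\mathcal J}_p(v)=F(v')+\psi(\mathsf N_p(v)).$$
We have $\mathsf N_p(v)\ge\|v'\|_{(p)}$, with equality at $v_p=(\langle w_p,h_0\rangle,u_p)$. Hence $v_p$ minimizes $\bar{\mathcal J}_p$, and $\mathsf N_p(v_p)\to\lambda$.

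Fix a closed ball $B$ that contains all the $v_p$, and fix $\varepsilon\in(0,1)$. In what follows, $p$ is close to $1$, and the constants $C$ do not depend on $p$ or $\varepsilon$.

*Step 1: a convergent curve of near-minimizers.* Write $h_c=\sum_{i=0}^Nc_ih_i$ and $\Sigma=\{c:\|h_c\|_\infty=1\}$. Proposition 2 in Appendix A gives a definable function $G(c,q)$ that is within a factor $e^{\pm\varepsilon}$ of $\|h_c\|_q^q$, for $c\in\Sigma$ and large $q$. The function
$$\tilde{\mathsf N}_p(v)=\sup_{c\in\Sigma}\frac{|c^\top v|}{G(c,q)^{1/q}}$$
is definable in $(p,v)$. By (8), it is within a factor $e^{\pm\varepsilon/q}$ of $\mathsf N_p(v)$.

The function $\psi$ is Lipschitz on bounded intervals, and $1/q\le p-1$. Therefore, on $B$, the definable function $F(v')+\psi(\tilde{\mathsf N}_p(v))$ differs from $\bar{\mathcal J}_p(v)$ by at most $C\varepsilon(p-1)$. By (O1), there is a definable curve $\tilde v_p\in B$ that minimizes it over $B$ to within $\varepsilon(p-1)$. Then
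$$\bar{\mathcal J}_p(\tilde v_p)\le\bar{\mathcal J}_p(v_p)+C\varepsilon(p-1). \tag{12}$$

By (O2), the curve $\tilde v_p$ has a limit $\tilde v$ as $p\to1$. Passing to the limit in (12) gives $\bar{\mathcal J}_1(\tilde v)\le\mathcal J_1(u_1)$. Hence $\tilde v'=u_1$ and $\mathsf N_1(\tilde v)=\lambda$. Thus both $\alpha=\mathsf N_p(v_p)$ and $\beta=\mathsf N_p(\tilde v_p)$ tend to $\lambda$.

*Step 2: near-minimizers are close to the minimizer.* For $1<p\le2$ and $f,g\in L_p$, the sharp convexity inequality [3] reads
$$\|f\|_p^2+(p-1)\|g\|_p^2\le\tfrac12\big(\|f+g\|_p^2+\|f-g\|_p^2\big).$$
For unit vectors $e,\tilde e$, it implies
$$\|(e+\tilde e)/2\|\le1-\tfrac{p-1}8\|e-\tilde e\|^2 .$$
Lifting unit vectors to norm-one preimages shows that this last inequality also holds for the quotient norm $\mathsf N_p$.

Apply it to $e=v_p/\alpha$ and $\tilde e=\tilde v_p/\beta$, and put $\delta=\mathsf N_p(e-\tilde e)\le2$. The vector $v_p+\tilde v_p$ equals $\min(\alpha,\beta)(e+\tilde e)$ plus a vector of norm $|\alpha-\beta|$. Therefore
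$$\mathsf N_p\Big(\frac{v_p+\tilde v_p}2\Big)\le\frac{\alpha+\beta}2-\frac{p-1}8\min(\alpha,\beta)\,\delta^2 .$$

For $p$ near $1$, the right side exceeds $\lambda/2$. On $[\lambda/2,\infty)$, the slopes of $\psi$ are bounded below by some $\sigma>0$. By minimality of $v_p$ and convexity of $F$ and $\psi$,
$$\bar{\mathcal J}_p(v_p)\le\bar{\mathcal J}_p\Big(\frac{v_p+\tilde v_p}2\Big)\le\frac{\bar{\mathcal J}_p(v_p)+\bar{\mathcal J}_p(\tilde v_p)}2-\sigma\,\frac{p-1}8\min(\alpha,\beta)\,\delta^2 .$$
Comparison with (12) cancels the factor $p-1$ and gives $\delta^2\le C\varepsilon$.

*Step 3: conclusion.* Since $\mathsf N_p(v_p-\tilde v_p)\le\alpha\delta+|\alpha-\beta|$, every cluster point of $v_p$ lies within $C\sqrt\varepsilon$ of $\tilde v$. The set of cluster points does not depend on $\varepsilon$, so its diameter is zero. Hence $v_p$ converges. ∎

### 5.3 Finiteness of the Contact Set

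We use the following case of Ax's theorem [1, Theorem 3].

> If $r\ge1$ real-analytic functions $v_1,\dots,v_r$ on an interval are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

**Theorem 4 (Finite contact set).** Let $\rho=\tanh$ with $n\ge0$, or $\rho=\log\cosh$ with $n\ge1$. For any sites and any $a\in A$ with $g_a\ne0$, the set $\{z:|g_a(z)|=\|g_a\|_\infty\}$ is finite. Its cardinality is bounded in terms of $M$ and $d$.

*Proof.* These sets form a definable family in $(a,x_1,\dots,x_M)$, so the uniform bound follows from finiteness and (O3). Normalize $g=g_a\in C_0(Z)$ so that $\|g\|_\infty=1$. Since $a$ can be replaced by $-a$, it suffices to prove that $\Gamma_+=\{g=1\}$ is finite.

Put $v_m=\xi^\top x_m$ and $s_m=t-v_m$. At a point of $\Gamma_+$, the first-order conditions on the cylinder are
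$$\sum_ma_m\rho'(s_m)=0,\qquad \zeta:=-\sum_ma_m\rho'(s_m)\,x_m=\lambda\xi \tag{13}$$
for some $\lambda\in\mathbb R$. Taking the inner product with $\xi$ and using the first equation gives
$$\lambda=\sum_ma_ms_m\rho'(s_m).$$

*Step 1: the multiplier $\lambda$ is positive.* Consider the shift-invariant operator
$$\Lambda h(s)=\frac12\int_0^\infty\frac{2h(s)-h(s+\tau)-h(s-\tau)}{\sinh^2\tau}\,d\tau .$$
With $X=\tanh s$ and $Y=\tanh\tau$, the addition formula gives
$$2\tanh s-\tanh(s+\tau)-\tanh(s-\tau)=\frac{2X(1-X^2)Y^2}{1-X^2Y^2}.$$
Since $d\tau/\sinh^2\tau=dY/Y^2$, we find
$$\Lambda\tanh(s)=(1-X^2)\int_0^1\frac{X\,dY}{1-X^2Y^2}=s\tanh'(s).$$
For $\rho=\tanh$, it follows that $\lambda=\Lambda\{g(\cdot,\xi)\}(t)$.

For $\rho=\log\cosh$, the same identity shows that $s\rho'(s)-\rho(s)-\Lambda\rho(s)$ has derivative zero. Since $\sum_ma_m=0$, we get $\lambda=1+\Lambda\{g(\cdot,\xi)\}(t)$.

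In both cases, $t$ is a global maximum of $g(\cdot,\xi)$, and this function vanishes at infinity. The integrand that defines $\Lambda\{g(\cdot,\xi)\}(t)$ is thus nonnegative, and positive for large $\tau$. Hence $\lambda>0$, and
$$\xi=\zeta/\|\zeta\|\quad\text{on }\Gamma_+ . \tag{14}$$

*Step 2: the set $\Gamma_+$ contains no arc.* The set $\Gamma_+$ is compact and real-analytic. If it is infinite, the curve selection lemma provides a nonconstant real-analytic arc in it. We regard $t$, $\xi$, and the $v_m$ as analytic functions along this arc, and we work in the field of meromorphic functions of its parameter.

Let $r$ be the dimension of the $\mathbb Q$-span of the $v_m$ modulo constants. The field $\mathbb K=\mathbb R(e^{v_1},\dots,e^{v_M})$ has transcendence degree at most $r$ over $\mathbb R$.

Write $\rho'(s)=Q(e^s)$, where $Q$ is rational with no positive poles. The rational function
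$$\sum_ma_mQ(Xe^{-v_m})\in\mathbb K(X)$$
is nonzero, because $g(\cdot,\xi)$ is nonconstant at every point of the arc. By (13), it vanishes at $X=e^t$. Thus $e^t$ is algebraic over $\mathbb K$. So are the coordinates of $\zeta$, then those of $\xi$ by (14), and finally all the $v_m$.

The field generated by the $v_m$ and the $e^{v_m}$ therefore has transcendence degree at most $r$. Ax's theorem forces $r=0$, so that $\mathbb K=\mathbb R$. Now $e^t$ and the coordinates of $\xi$ are continuous and algebraic over $\mathbb R$, hence constant. This contradicts the choice of the arc. ∎

## Appendix A: High Powers of Tame Functions

This appendix proves the estimate used in Theorem 3. It is a technical tool, for which we claim no novelty. The method, which integrates one variable at a time after preparation, is that of Comte, Lion, and Rolin [5]. We use the preparation theorem of van den Dries and Speissegger [11, Theorem 2.1].

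> Let $f_0,\dots,f_k$ be tame functions of $(c,s)\in\mathbb R^m\times\mathbb R$, and let $\varepsilon>0$. There is a finite tame cell decomposition such that, on each cell, $f_i(c,s)=b_i(c)\,|s-\theta(c)|^{\lambda_i}\,U_i(c,s)$ for all $i$. Here, the $\lambda_i$ are real numbers, the functions $b_i,\theta,U_i$ are tame, $|U_i-1|<\varepsilon$, and the graph of $\theta$ does not meet the cell.

Call a function *elementary* if it is a finite sum of products $f_0\log f_1\cdots\log f_k$, with tame $f_0\ge0$ and tame $f_1,\dots,f_k\ge1$. Elementary functions are definable. They are closed under sums, products, tame substitutions, and tame case distinctions. We may always assume that $f_1,\dots,f_k\ge2$, because $\log$ is tame on $[1,2]$ and
$$\log f=\frac{\log\min(f,2)}{\log2}\,\log\max(f,2).$$

Call $H$ *almost elementary* if, for every $\varepsilon>0$, it is within a factor $e^{\pm\varepsilon}$ of an elementary function.

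**Lemma 1.** Let $H(c,s)$ be almost elementary.

1. There are a constant $C$ and tame functions $s_1(c),\dots,s_\ell(c)$ such that
$$H(c,s)\le C\,(1+|s-s'|/\delta)^C\,H(c,s')$$
whenever the segment between $s$ and $s'$ is at distance at least $\delta>0$ from every $s_j(c)$.
2. If $H$ is measurable, bounded, and zero for $|s|>R$, then $c\mapsto\int H(c,s)\,ds$ is almost elementary.

*Proof.* All terms are nonnegative, so it suffices to treat one product $H=f_0\prod_{i=1}^k\log f_i$ with $f_i\ge2$ for $i\geq1$. Apply the preparation theorem with $\varepsilon<\frac14$. The cells that are graphs over their base supply the functions $s_j$ and do not contribute to the integral.

On any other cell, $r=|s-\theta(c)|$ ranges over an interval $(r_0(c),r_1(c))$. Up to a factor $e^{\pm C_k\varepsilon}$, the function $H$ equals
$$b_0(c)\,r^{\lambda_0}\prod_{i=1}^k\log\big(b_i(c)r^{\lambda_i}\big),\qquad b_0\ge0,\quad b_ir^{\lambda_i}\ge\tfrac32. \tag{15}$$

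For the first assertion, $s$ and $s'$ lie in one such cell, and the corresponding values $r,r'$ are at least $\delta$. Hence $\max(r/r',r'/r)\le1+|s-s'|/\delta$. Each factor in (15) changes by at most a constant times a fixed power of this quantity.

For the second assertion, refine the decomposition so that the relevant cells lie in $|s|\le R$ and satisfy either $r_0\equiv0$ or $r_0>0$. Split each logarithm into nonnegative terms:
$$\log(b_ir^{\lambda_i})=\begin{cases}\log(b_ir_0^{\lambda_i})+\lambda_i\log(r/r_0),&\lambda_i>0,\\ \log(b_ir_1^{\lambda_i})+|\lambda_i|\log(r_1/r),&\lambda_i\le0.\end{cases}$$
By (15), the first case can occur only if $r_0>0$. The integral of (15) is then a finite sum of elementary functions of $c$ multiplied by integrals
$$\int_{r_0}^{r_1}r^{\lambda_0}\log^j(r/r_0)\log^l(r_1/r)\,dr .$$

If $r_0\equiv0$, then $j=0$ and this integral is a constant times $r_1^{\lambda_0+1}$. Since $H$ is bounded, the constant is finite unless its coefficient vanishes identically.

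If $r_0>0$, the integral equals $r_1^{\lambda_0+1}\Psi(r_1/r_0)$, where
$$\Psi(\tau)=\int_0^{\log\tau}e^{-(\lambda_0+1)v}(\log\tau-v)^jv^l\,dv .$$
The function $\Psi$ is analytic on $(0,\infty)$, hence tame on each interval $[1,T]$. As $\tau\to\infty$, it is asymptotic to a positive constant times
$$\log^j\tau\ \ (\lambda_0>-1),\qquad \log^{j+l+1}\tau\ \ (\lambda_0=-1),\qquad \tau^{-\lambda_0-1}\log^l\tau\ \ (\lambda_0<-1).$$
Thus $\Psi$ is almost elementary on $[1,\infty)$. Since $\varepsilon$ is arbitrary, the assertion follows. ∎

**Proposition 2.** Let $h_0,\dots,h_N\in\mathcal Y$ be linearly independent and locally tame. Put $h_c=\sum_ic_ih_i$ and $\Sigma=\{c:\|h_c\|_\infty=1\}$. Then $\Sigma$ is tame. For every $\varepsilon>0$, there are $q_\varepsilon$ and a definable function $G$ such that
$$e^{-\varepsilon}G(c,q)\le\int_Z|h_c|^q\,dz\le e^{\varepsilon}G(c,q)\qquad(c\in\Sigma,\ q\ge q_\varepsilon).$$

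*Proof.* Since $\Sigma$ is compact, there is $R\ge1$ such that $\Omega_c=\{|h_c|\ge\frac12\}\subset Z_R$ for all $c\in\Sigma$. Hence $\Sigma=\{c:\max_{Z_R}|h_c|=1\}$ is tame.

By equicontinuity, $\int_{\Omega_c}|h_c|^q\ge C^{-1}(3/4)^q$ uniformly on $\Sigma$. On the other hand,
$$\int_{Z\setminus\Omega_c}|h_c|^q\le2^{q_*-q}\|h_c\|_{q_*}^{q_*}.$$
It therefore suffices to approximate, with arbitrarily small relative error,
$$I=\int_{\Omega_c}|h_c|^q\,dz=q\int_0^\infty e^{-qs}H(c,s)\,ds,$$
where $H(c,s)$ is the measure of $\{z\in\Omega_c:-\log|h_c(z)|\le s\}$.

These sets form a tame family, because $\log$ is needed only on $[\frac12,1]$. Write spherical integrals as
$$\int_{\mathbb S^{d-1}}\phi\,d\xi=d\int_{0<\|x\|\le1}\phi(x/\|x\|)\,dx .$$
Then $d+1$ applications of Lemma 1(2) show that $H$ is almost elementary.

Put $\eta(s)=e^{-qs}H(c,s)$. Since $H$ is nondecreasing in $s$,
$$\sup_{s\ge0}\eta(s)\le I,\qquad \operatorname{Var}_{[0,\infty)}\eta\le q\int_0^\infty\eta\,ds+\int_{(0,\infty)} e^{-qs}\,dH\le2I. \tag{16}$$

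Take the points $s_1(c),\dots,s_\ell(c)$ of Lemma 1(1), and include $0$ among them. For $T\ge1$, let $U$ be the set of $s\ge0$ within distance $T/q$ of one of these points.

Suppose that $s\ge0$ lies outside $U$. Let $s_j$ be the largest of the points below $s$, and put $\tau=q(s-s_j)>T$. Lemma 1(1), with $s'=s_j+1/q$ and $\delta=1/q$, gives
$$\eta(s)\le C\tau^Ce^{1-\tau}\eta(s')\le C\tau^Ce^{1-\tau}I .$$
Hence
$$q\int_{[0,\infty)\setminus U}\eta\,ds\le C\ell\,I\int_T^\infty\tau^Ce^{1-\tau}d\tau .$$
For large $T$, this is an arbitrarily small fraction of $I$, uniformly in $(c,q)$.

The set $U$ has at most $\ell$ components. Each has length at most $2\ell T/q$ and endpoints that are definable in $(c,q)$. Divide each component into $K$ equal parts. By (16), the resulting Riemann sum differs from $q\int_U\eta\,ds$ by at most $4\ell TI/K$, which is an arbitrarily small fraction of $I$ for large $K$.

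This Riemann sum has a bounded number of nonnegative terms. Replacing $H$ in it by a sufficiently close elementary function gives the required definable function $G$. ∎
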